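# A short proof of strong convergence for the split common fixed point problem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shehu proved that a damped Mann iteration converges strongly to the minimum-norm solution of a consistent split common fixed point problem in real Hilbert spaces. The two mappings are demicontractive with residuals demiclosed at zero, and the parameters satisfy standard conditions. We give a short, self-contained proof of the full theorem. It needs no preliminary bound on the iterates, no convexity of the solution set, no metric projection and no division into cases.

*2020 Mathematics Subject Classification.* 47H09, 47J25.

*Key words and phrases.* Split common fixed point problem, demicontractive mapping, minimum-norm solution, strong convergence.

## 1. Introduction

Throughout, $H$, $H_1$ and $H_2$ are real Hilbert spaces, and $A:H_1\to H_2$ is a bounded linear operator with adjoint $A^*$. We write $I$ for the identity, $F(U)$ for the fixed point set of a mapping $U$, and $\to$ and $\rightharpoonup$ for strong and weak convergence.

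Given $S:H_1\to H_1$ and $T:H_2\to H_2$, the *split common fixed point problem* of Censor and Segal [8] asks for a point of
$$\Omega:=\{x\in F(S): Ax\in F(T)\}. \tag{1.1}$$
When $S$ and $T$ are metric projections, this is the split feasibility problem of Censor and Elfving [6].

**Definition 1.1.** Let $k<1$. A mapping $U:H\to H$ is *$k$-demicontractive* if
$$\|Ux-q\|^2\le\|x-q\|^2+k\|x-Ux\|^2\qquad(x\in H,\ q\in F(U)). \tag{1.2}$$
A $0$-demicontractive mapping is called *quasi-nonexpansive*.

Moudafi [13] obtained weak convergence for the problem with demicontractive mappings. Shehu [15, Theorem 3.1] added a damping term, which leads to the iteration
$$\begin{cases}y_n=x_n+\gamma A^*(T-I)Ax_n,\\ x_{n+1}=(1-\alpha_n-\beta_n)y_n+\beta_nSy_n,\qquad n\ge1.\end{cases} \tag{1.3}$$
Under the hypotheses recalled in Theorem 3.1, he proved that $\{x_n\}$ converges strongly to the element $p$ of least norm in $\Omega$. A related Halpern-type algorithm is due to Boikanyo [5].

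The difficulty is that $\|x_n-p\|$ need not decrease. We know of three ways to deal with this.

1. Shehu treats the eventually monotone case separately and otherwise selects indices by the method of Maingé [12]. Such selections can be packaged as lemmas on real sequences; see [11, 14] and, for a recent variant, [3, Lemma 3.1].
2. One can pass to quasi-nonexpansive mappings by averaging, as in [4], and invoke a general theorem on Halpern's iteration; see [2] and [1, Theorem 5.3]. The difficulty then lies in the quoted theorem.
3. The shortest complete route known to us divides the residual by $\alpha_n$ and absorbs it into the error term of Xu's lemma [17]. We recall this device from the work of F. Wang and his coauthors (cf. [16]).

Even the third route first shows that the iterates are bounded. It then controls $\limsup\langle -p,x_n-p\rangle$ along a suitable subsequence, using the convexity of $\Omega$ and the projection inequality
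$$\langle p,w-p\rangle\ge0\qquad(w\in\Omega). \tag{1.4}$$

Our purpose is to remove these steps as well. We keep the device in item 3, but compute the effect of the damping exactly instead of estimating it by an inner product. This retains a negative squared norm, which supplies compactness exactly where it is needed. What remains to be proved is that approximate solutions cannot, in the limit, be shorter than $p$. That follows from the weak lower semicontinuity of the norm.

The comparison of squared norms has a continuous-time precedent in the treatment of Tikhonov-regularized subgradient flows by Cominetti, Peypouquet and Sorin [9]. The convergence theorem is Shehu's, and our contribution is its proof. Remark 3.3 shows that this proof also works in situations where (1.4) is false.

## 2. Preliminaries

**Definition 2.1.** For $U:H\to H$, we say that $U-I$ is *demiclosed at $0$* if $w_j\rightharpoonup w$ and $Uw_j-w_j\to0$ imply $Uw=w$.

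We use three basic facts: bounded sequences in $H$ have weakly convergent subsequences, the norm is weakly lower semicontinuous, and bounded linear operators preserve weak convergence. We also use the identity
$$\|(1-\alpha)a+\alpha b\|^2=(1-\alpha)\|a\|^2+\alpha\|b\|^2-\alpha(1-\alpha)\|a-b\|^2. \tag{2.1}$$

The following estimate is standard (cf. [13, 15]). It covers both lines of (1.3).

**Lemma 2.2.** *Let $B:H_1\to H$ be bounded and linear, let $U:H\to H$ be $k$-demicontractive, and let $p\in H_1$ satisfy $Bp\in F(U)$. For $x\in H_1$, $t\ge0$ and $v:=Bx-UBx$,*
$$\|x-tB^*v-p\|^2\le\|x-p\|^2-t\,(1-k-t\|B\|^2)\|v\|^2 .$$

*Proof.* By (1.2), $\|B(x-p)-v\|^2\le\|B(x-p)\|^2+k\|v\|^2$, that is, $2\langle x-p,B^*v\rangle\ge(1-k)\|v\|^2$. Insert this and $\|B^*v\|\le\|B\|\|v\|$ into
$$\|x-tB^*v-p\|^2=\|x-p\|^2-2t\langle x-p,B^*v\rangle+t^2\|B^*v\|^2.\qquad\square$$

## 3. Main results

**Theorem 3.1** (Shehu [15]). *Let $S:H_1\to H_1$ be $k_1$-demicontractive and $T:H_2\to H_2$ be $k_2$-demicontractive. Assume that $S-I$ and $T-I$ are demiclosed at $0$ and that $\Omega\ne\emptyset$. Let $\gamma>0$ satisfy $\gamma\|A\|^2<1-k_2$, and let $\{\alpha_n\}\subset(0,1)$ and $\{\beta_n\}\subset\mathbb R$ satisfy*

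(a) $\alpha_n\to0$;

(b) $\sum_{n=1}^\infty\alpha_n=\infty$;

(c) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1-k_1$.

*Then $\Omega$ has a unique element of least norm, and for every $x_1\in H_1$ the sequence $\{x_n\}$ given by (1.3) converges strongly to it.*

The statement in [15] also requires $0<\beta_n<(1-k_1)(1-\alpha_n)$ for every $n$. We do not need this.

*Proof.* By demiclosedness, $\Omega$ is weakly sequentially closed. Hence a weak subsequential limit of a norm-minimizing sequence in $\Omega$ is an element of least norm. Let $p$ be any such element. It suffices to show that $x_n\to p$, which also gives uniqueness.

Put $\lambda_n:=\beta_n/(1-\alpha_n)$ and
$$z_n:=y_n-\lambda_n(y_n-Sy_n),\qquad r_n:=\|Ax_n-TAx_n\|^2+\|y_n-Sy_n\|^2,$$
so that $x_{n+1}=(1-\alpha_n)z_n$. By (a) and (c), the numbers $\lambda_n$ eventually lie in a compact subinterval of $(0,1-k_1)$. Apply Lemma 2.2 at $x_n$ with $(B,U,t)=(A,T,\gamma)$, and then at $y_n$ with $(B,U,t)=(I,S,\lambda_n)$. This gives a constant $c>0$ such that, for all large $n$,
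$$\|z_n-p\|^2\le\|x_n-p\|^2-c\,r_n. \tag{3.1}$$
For these $n$, identity (2.1) with $a=z_n-p$ and $b=-p$ yields
$$\begin{aligned}\|x_{n+1}-p\|^2&=(1-\alpha_n)\|z_n-p\|^2+\alpha_n\|p\|^2-\alpha_n(1-\alpha_n)\|z_n\|^2\\ &\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\big(\|p\|^2-q_n\big),\end{aligned} \tag{3.2}$$
where
$$q_n:=(1-\alpha_n)\Big(\|z_n\|^2+\frac{c\,r_n}{\alpha_n}\Big).$$

Fix $\varepsilon>0$. We claim that
$$q_n>\|p\|^2-\varepsilon\qquad\text{for all large }n. \tag{3.3}$$
Otherwise $q_n\le\|p\|^2-\varepsilon$ along a subsequence. Since $\alpha_n\to0$, along this subsequence we have $r_n\to0$ and $\limsup\|z_n\|^2\le\|p\|^2-\varepsilon$. Along a further subsequence, therefore, $z_n\rightharpoonup w$ with $\|w\|<\|p\|$. From $r_n\to0$ we get $z_n-y_n\to0$ and $y_n-x_n\to0$, so $y_n\rightharpoonup w$ and $Ax_n\rightharpoonup Aw$. Demiclosedness and $r_n\to0$ now give $Sw=w$ and $TAw=Aw$. Thus $w\in\Omega$, contrary to the choice of $p$. This proves (3.3).

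By (3.2) and (3.3), there is $N$ such that, for $n\ge N$,
$$\|x_{n+1}-p\|^2-\varepsilon\le(1-\alpha_n)\big(\|x_n-p\|^2-\varepsilon\big)\le\dots\le\big(\|x_N-p\|^2-\varepsilon\big)\prod_{j=N}^n(1-\alpha_j).$$
The product tends to $0$ by (b), so $\limsup_n\|x_n-p\|^2\le\varepsilon$. As $\varepsilon$ was arbitrary, $x_n\to p$. $\square$

Taking $k_1=k_2=0$ gives the quasi-nonexpansive case.

**Corollary 3.2.** *Let $S$ and $T$ be quasi-nonexpansive, with $S-I$ and $T-I$ demiclosed at $0$ and $\Omega\neq\emptyset$. Let $\gamma>0$ with $\gamma\|A\|^2<1$, let $\{\alpha_n\}\subset(0,1)$ satisfy* (a) *and* (b)*, and let $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$. Then the sequence $\{x_n\}$ given by (1.3) converges strongly to the element of least norm in $\Omega$.*

**Remark 3.3.** The proof uses (1.2) only for $S$ at $q=p$ and for $T$ at $q=Ap$. So $x_n\to p$ whenever $p$ is an element of least norm in $\Omega$, these two inequalities hold, and the demiclosedness and parameter hypotheses are kept.

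In this generality $\Omega$ need not be convex. For example, take $H_1=H_2=\mathbb R$, $A=T=I$, $k_1=k_2=0$ and
$$Sx=x+\min\{1,|x+2|\}\,(1-x).$$
Then $S$ is continuous, $\Omega=\{1,-2\}$, and $|Sx-1|\le|x-1|$ for all $x$. Our proof gives $x_n\to p=1$ from every starting point, although (1.4) fails at $w=-2$.

## 4. Applications

For completeness we derive the applications considered in [15]. In this section, $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex, with metric projections $P_C$ and $P_Q$.

### 4.1. Split variational inequality problem

Let $\mu>0$. A mapping $f:H\to H$ is *$\mu$-inverse strongly monotone* if $\langle fx-fy,x-y\rangle\ge\mu\|fx-fy\|^2$ for all $x,y\in H$. Write
$$SOL(C,f):=\{x\in C:\langle fx,y-x\rangle\ge0\text{ for all }y\in C\}.$$
The split variational inequality problem [7] asks for a point of
$$\Gamma:=\{x\in SOL(C,f):Ax\in SOL(Q,g)\}.$$

**Theorem 4.1.** *Let $f:H_1\to H_1$ and $g:H_2\to H_2$ be $\mu$-inverse strongly monotone, with $\Gamma\ne\emptyset$. For $0<\lambda\le2\mu$, put $S=P_C(I-\lambda f)$ and $T=P_Q(I-\lambda g)$. If $\gamma$, $\{\alpha_n\}$ and $\{\beta_n\}$ are as in Corollary 3.2, then the sequence $\{x_n\}$ given by (1.3) converges strongly to the element of least norm in $\Gamma$.*

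*Proof.* Since $P_C$ is nonexpansive,
$$\|Sx-Sy\|^2\le\|x-y\|^2-\lambda(2\mu-\lambda)\|fx-fy\|^2.$$
Thus $S$ is nonexpansive, and so is $T$ by the same argument. Browder's demiclosedness principle states that $U-I$ is demiclosed at $0$ for every nonexpansive $U:H\to H$ (see [10]). Since $\lambda>0$, the variational characterization of projections gives $F(S)=SOL(C,f)$ and $F(T)=SOL(Q,g)$. Hence $\Omega=\Gamma$, and Corollary 3.2 applies. $\square$

The value $\lambda=0$, admitted in [15, Section 4], must be excluded, because the iteration then does not involve $f$ or $g$.

### 4.2. Split convex minimization problem

In Theorem 4.1, let $f=\nabla\varphi$ and $g=\nabla\psi$, where $\varphi:H_1\to\mathbb R$ and $\psi:H_2\to\mathbb R$ are convex and Fréchet differentiable. Then $SOL(C,f)=\operatorname{argmin}_C\varphi$ and $SOL(Q,g)=\operatorname{argmin}_Q\psi$. Under the hypotheses of that theorem, the limit is the point $x$ of least norm such that $x$ minimizes $\varphi$ on $C$ and $Ax$ minimizes $\psi$ on $Q$.

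### 4.3. Split common zeros problem

In Theorem 4.1, suppose also that $f$ has a zero $q\in C$ and that $g$ has a zero in $Q$. For $x\in SOL(C,f)$ we have $\mu\|fx\|^2\le\langle fx,x-q\rangle\le0$. Hence $SOL(C,f)=C\cap f^{-1}(0)$, and likewise $SOL(Q,g)=Q\cap g^{-1}(0)$. The limit is therefore the point $x\in C$ of least norm with $Ax\in Q$, $fx=0$ and $g(Ax)=0$.

## References

[1] K. Aoyama, *Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space*, arXiv:1709.08901.

[2] K. Aoyama, Y. Kimura and F. Kohsaka, *Strong convergence theorems for strongly relatively nonexpansive sequences and applications*, J. Nonlinear Anal. Optim. **3** (2012), 67–77.

[3] P. Barros, R. Behling, V. Guigues and L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451.

[4] V. Berinde, *Approximating fixed points results for demicontractive mappings could be derived from their quasi-nonexpansive counterparts*, Carpathian J. Math. **39** (2023), 73–84.

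[5] O. A. Boikanyo, *A strongly convergent algorithm for the split common fixed point problem*, Appl. Math. Comput. **265** (2015), 844–853.

[6] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms **8** (1994), 221–239.

[7] Y. Censor, A. Gibali and S. Reich, *Algorithms for the split variational inequality problem*, Numer. Algorithms **59** (2012), 301–323.

[8] Y. Censor and A. Segal, *The split common fixed point problem for directed operators*, J. Convex Anal. **16** (2009), 587–600.

[9] R. Cominetti, J. Peypouquet and S. Sorin, *Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization*, J. Differential Equations **245** (2008), 3753–3763.

[10] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, Cambridge, 1990.

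[11] S. He and C. Yang, *Solving the variational inequality problem defined on intersection of finite level sets*, Abstr. Appl. Anal. **2013**, Article ID 942315.

[12] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. **16** (2008), 899–912.

[13] A. Moudafi, *The split common fixed-point problem for demicontractive mappings*, Inverse Problems **26** (2010), 055007.

[14] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal. **75** (2012), 742–750.

[15] Y. Shehu, *New convergence theorems for split common fixed point problems in Hilbert spaces*, J. Nonlinear Convex Anal. **16** (2015), 167–181.

[16] F. Wang and H.-K. Xu, *Weak and strong convergence of two algorithms for the split fixed point problem*, Numer. Math. Theory Methods Appl. **11** (2018), 770–781.

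[17] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. **66** (2002), 240–256.
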